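\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bnu}{{\bm \nu}}
\newcommand{\bxi}{{\bm \xi}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{The asymptotic cost of gain and offset mismatch in multilevel channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Immink and Weber modelled charge leakage in flash memory by a Gaussian channel in which a block of $n$ cells suffers an unknown gain and offset. Blackburn asked how error correction and rate interact on this channel. For every fixed finite set of levels and fixed positive noise variance, this paper shows that the capacity of a block is $nC-\kappa+o(1)$ as $n\to\infty$, where $C$ is the capacity of a cell without mismatch, and determines the constant $\kappa>0$. The constant is given by a ratio of Fisher information determinants, corrected by the value of a finite-dimensional Gaussian channel problem. The corresponding constant is also found for decoders that see only the ranks of the cells, and so are immune to every increasing leakage function. In both settings, the size of an optimal code with a fixed average word error probability is determined to within a constant factor.
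\end{abstract}

\section{Introduction}

Fix a set $A$ of $q\geq 2$ real numbers, called \emph{levels}; the usual choice is $A=\{0,1,\ldots,q-1\}$. Fix $\sigma>0$, and let $n\geq 3$. Logarithms are natural. For $\by\in\bR^n$, let $\overline{\by}$ be the mean of its entries and let $\sigma_\by=\|\by-\overline{\by}\bo\|$, where $\bo$ is the all-one vector.

In the channel of Immink and Weber~\cite{IW}, a word $\bx\in A^n$ is stored as $\by=\bx+\bnu$ and is read as
\[
\br=a\by+b\bo .
\]
The entries of $\bnu$ are independent $\cN(0,\sigma^2)$ variables. The gain $a>0$ and the offset $b$ represent charge leakage, and are unknown. A decoder is unaffected by $a$ and $b$ exactly when it depends only on the standardised vector
\[
T=(\br-\overline{\br}\bo)/\sigma_\br=(\by-\overline{\by}\bo)/\sigma_\by .
\]
The Pearson distance decoder of~\cite{IW} and the decoder of Blackburn~\cite{B} are both of this kind. If the leakage function is known only to be strictly increasing, the role of $T$ is played by the vector $R$ of ranks, where $R_i=|\{j:y_j\leq y_i\}|$. Reading $R$ is the basis of rank modulation~\cite{JMSB}. The capacities of a block in these two settings are
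\[
C_n^T=\max I(\bx;T)\quad\text{and}\quad C_n^R=\max I(\bx;R),
\]
where the maxima are over all distributions on $A^n$. These are the amounts of information per block that such decoders can recover reliably from a memory with many blocks, each leaking in its own way. Without mismatch the capacity of a block is $nC$, where $C$ is the capacity of a single cell.

Much of the work on this channel concerns the price of immunity to mismatch. Reference symbols cost two cells per block. Balance and energy constraints~\cite{I} cost a number of cells that grows logarithmically with $n$. When there is no noise, Weber, Immink and Blackburn~\cite{WIB} found the optimal codes, whose redundancy is exponentially small. Blackburn~\cite[Section~6.3]{B} asked for the relationship between error correction and the rate of an optimal code when $\sigma>0$.

We determine the price in the presence of noise, for fixed $A$ and $\sigma$ as $n\to\infty$. The main result, Theorem~\ref{thm:main}, states that
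\[
C_n^T=nC-\kappa+o(1),\qquad \kappa=\frac12\log\frac{\det J_1}{\det J_0}-\sup\Psi>0 .
\]
Here $J_1$ and $J_0$ are the Fisher information matrices for the offset and gain when the stored level is known and unknown respectively. The term $\sup\Psi$ is the amount an encoder recovers by shaping the fluctuations, of order $\sqrt n$, in the compositions of its words. The same expansion holds for unrestricted decoders when $(a,b)$ is drawn from a fixed known density, under mild moment and entropy conditions. We also prove (Theorem~\ref{thm:rank}) that $C_n^R=nC-\kappa_R+o(1)$, where $\kappa_R$ is given by a Fredholm determinant. Finally, we find the size of an optimal code on one block, at a fixed average error probability, to within a constant factor (Theorem~\ref{thm:size}). These results answer Blackburn's question for long blocks at rates near capacity. We do not treat its minimum distance version.

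Several earlier results come close. Hayashi~\cite{H} constructs universal codes that are optimal to second order, so with a loss of $o(\sqrt n)$, for parametric families that include Gaussian channels with unknown scale and mean. On a known channel, a restriction to constant composition has bounded cost: see Moulin~\cite{M} for code sizes, and Tang and Polyanskiy~\cite{TP} and Han and Niles-Weed~\cite{HN} for mutual information. Pearson and Euclidean decoding agree on a constant composition code, so one would expect from these papers that $nC-C^T_n$ is bounded. They do not give its limit, and we will see that constant composition need not be optimal. The Fisher determinants in $\kappa$ are of the kind found by Clarke and Barron~\cite{CB}. For ranks, H\'ajek~\cite{Ha} showed that nothing is lost to first order in two-sample testing. As far as we know, neither $\kappa$ nor $\kappa_R$ has been determined before.

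Section~\ref{sec:prelim} collects notation and three lemmas. Section~\ref{sec:rank} treats ranks. It comes first because it supplies the inputs used to prove the main theorem in Section~\ref{sec:main}. Section~\ref{sec:size} concerns code sizes. Section~\ref{sec:comments} evaluates $\kappa$ for binary cells and lists some open problems.

\section{Preliminaries}
\label{sec:prelim}

The symbols $c$ and $c'$ denote positive constants, independent of $n$, that may change from line to line. We write $D$ for relative entropy and $h$ for differential entropy. We use the data processing inequality, the Donsker--Varadhan inequality, and the lower semicontinuity of relative entropy and mutual information under weak convergence; see~\cite{PW}.

\subsection{A single cell}

Let $w_x$ be the $\cN(x,\sigma^2)$ density. For a distribution $p$ on $A$, let $Q_p=\sum_xp(x)w_x$ and let $I(p)$ be the mutual information of a cell with input $p$. Let $P$ maximise $I(p)$, and put $Q=Q_P$. It is standard that $D(w_x\|Q)\leq C$, with equality when $P(x)>0$. The $w_x$ are linearly independent, so Pinsker's inequality gives
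\begin{equation}
\label{eqn:concave}
I(p)=\sum_xp(x)D(w_x\|Q)-D(Q_p\|Q)\leq C-c\|p-P\|^2 .
\end{equation}
In particular $P$ is unique. Let $X$ have distribution $P$, let $Y$ be the corresponding output, and let $F$ be the distribution function of $Y$. Define
\[
\pi_y(x)=\frac{P(x)w_x(y)}{Q(y)},\qquad \mu(y)=\E[X\mid Y=y],\qquad \beta(y)=\frac{\Var(X\mid Y=y)}{\sigma^4}.
\]
Since $C>0$, at least two levels have positive probability. The derivative of $D(w_x\|Q)$ in $x$ is $\sigma^{-2}\int(x-\mu)w_x$, so this divergence exceeds $C$ outside the convex hull of the support of $P$. Hence the smallest and largest levels have positive probability. It follows that $0<\beta(y)\leq c'e^{-c|y|}$, and that the functions
\[
\ph_x=w_x/Q-1\qquad(x\in A)
\]
are bounded, with bounded derivatives. They lie in the space $\cH$ of functions of mean zero in $L^2(Q)$. Inner products and norms of functions are taken in $L^2(Q)$. We write
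\[
\chi=\sum_xP(x)\|\ph_x\|^2,\qquad \ph_\bv=\sum_xv_x\ph_x\quad(\bv\in\bR^A).
\]
Put $z_k=F^{-1}(k/(n+1))$ and $\tau=\int F(1-F)\beta/Q\,dy$.

\begin{lemma}
\label{lem:order}
Let $y_{(1)}<\cdots<y_{(n)}$ be the order statistics of $n$ independent samples from $Q$. Then $\tau<\infty$, and
\[
\sum_{k=1}^n\E\, D(\pi_{y_{(k)}}\|\pi_{z_k})\to\frac\tau2,\qquad
\sum_{k=1}^n\E\,(y_{(k)}-z_k)^2\beta(y_{(k)})=O(1).
\]
The first limit is unchanged if the samples, $\pi$ and $z_k$ are defined from distributions $P_n\to P$ in place of $P$.
\end{lemma}

\begin{proof}
Put $\delta_k=y_{(k)}-z_k$ and $k^*=\min\{k,n+1-k\}$. The $\pi_y$ form an exponential family whose cumulant function has second derivative $\beta$. So $D(\pi_{y_{(k)}}\|\pi_{z_k})=\frac12\delta_k^2\beta(y)$ for some $y$ between $y_{(k)}$ and $z_k$. Thus the random variables in both sums are at most $c'\delta_k^2e^{c|\delta_k|}e^{-c|z_k|}$, for any sufficiently small $c$.

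The normal hazard rate is increasing, so $Q\geq c_0F(1-F)$ for some $c_0>0$. Hence $\log(F/(1-F))$ has derivative at least $c_0$. We may write $F(y_{(k)})=B/(B+B')$, where $B$ and $B'$ are independent gamma variables of shapes $k$ and $n+1-k$. Then
\[
c_0|\delta_k|\leq|\log(B/k)|+|\log(B'/(n+1-k))| .
\]
By Stirling's formula, $\E(B/k)^{\pm\sqrt k/2}$ is bounded for $k\geq1$. Therefore
\begin{equation}
\label{eqn:expmoment}
\E\exp\bigl(\tfrac12c_0\sqrt{k^*}\,|\delta_k|\bigr)\leq c'.
\end{equation}
Taking $c\leq c_0/4$, the $k$th term of each sum is at most $c'e^{-c|z_k|}/k^*$. As $Q$ has Gaussian tails, this is at most $c'/(k^*\log^2((n+1)/k^*))$. So both sums are bounded, and the terms with $k^*\leq\epsilon n$ contribute $O(1/\log(1/\epsilon))$ uniformly in $n$.

If $k/n\to t\in(0,1)$ and $z=F^{-1}(t)$, then $\sqrt n\delta_k$ converges in distribution to $\cN(0,t(1-t)/Q(z)^2)$. By~\eqref{eqn:expmoment}, $n$ times the $k$th term of the first sum tends to $\frac12t(1-t)\beta(z)/Q(z)^2$. We apply bounded convergence on $[\epsilon,1-\epsilon]$ and let $\epsilon\to0$ to obtain the limit $\tau/2$. All the bounds are uniform over input distributions near $P$, and $Q$ and $\beta$ depend continuously on the input distribution. This gives the last statement.
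\end{proof}

Define $K:L^2(Q)\to\cH$ by
\[
(Kg)(y)=\int\bigl(1_{\{y\leq z\}}-F(z)\bigr)g(z)\sqrt{\beta(z)}\,dz .
\]
Its squared Hilbert--Schmidt norm is $\tau$, and its adjoint is
\[
(K^*e)(z)=\frac{\sqrt{\beta(z)}}{Q(z)}\int_{-\infty}^ze\,Q .
\]
Differentiation shows that $K$ and $K^*$ are injective. So there are orthonormal bases $(g_j)$ of $L^2(Q)$ and $(e_j)$ of $\cH$ with $Kg_j=\sqrt{\lambda_j}\,e_j$ and $\sum_j\lambda_j=\tau$. We put
\[
\Theta=\det(I+KK^*)=\prod_j(1+\lambda_j)<\infty.
\]

For $g\in L^2(Q)$, define
\[
\hat g(x,y)=g(y)\,\frac{x-\mu(y)}{\sigma^2\sqrt{\beta(y)}}
\]
when $P(x)>0$, and $\hat g(x,y)=0$ otherwise. Then $\E[\hat g(X,Y)\mid Y]=0$ and $\E\,\hat g(X,Y)^2=\|g\|^2$. Since $\ph_x'=(w_x/Q)(x-\mu)/\sigma^2$, an integration by parts gives
\begin{equation}
\label{eqn:parts}
\E\bigl[e(Y)+\widehat{K^*e}(X,Y)\bigm|X\bigr]=0\qquad(e\in\cH).
\end{equation}

\subsection{A Gaussian limit}

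If $\bx\in A^n$ has empirical distribution $p$, put $\bv(\bx)=\sqrt n(p-P)$. Call a function $f(x,y)$ \emph{smooth} if $f$ and its first two derivatives in $y$ are continuous and polynomially bounded. Write $\bar f(x)=\int f(x,y)w_x(y)\,dy$ and
\[
G_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(f(x_i,y_i)-\E f(X,Y)\bigr).
\]
Consider a sequence of inputs, random or not, such that $\bv(\bx)$ converges in distribution to some $\bv$. Apply the central limit theorem conditionally on $\bx$. Jointly with $\bv(\bx)$, and jointly for finitely many smooth $f$, the variable $G_n(f)$ converges in distribution to
\[
G(f)=\sum_xv_x\bar f(x)+W(f-\bar f).
\]
Here $W$ is a centred Gaussian process, independent of $\bv$, with $\E\,W(f)W(f')=\E f(X,Y)f'(X,Y)$. The same formula defines $G(e+\hat g)$ for all $e\in\cH$ and $g\in L^2(Q)$, continuously in $e$ and $g$. Given $\bv$,
\begin{equation}
\label{eqn:Ge}
G(e)\ \text{ is }\ \cN\Bigl(\langle\ph_\bv,e\rangle,\ \|e\|^2-\sum_xP(x)\langle\ph_x,e\rangle^2\Bigr).
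\end{equation}

Put $Z_j=G(e_j)$, $U_j=G(\hat g_j-Kg_j)$ and $\Gamma_j=G(e_j+\sqrt{\lambda_j}\,\hat g_j)$. By~\eqref{eqn:parts}, the covariance of $\Gamma_j$ and $G(f)$ given $\bv$ is $\E[(e_j+\sqrt{\lambda_j}\,\hat g_j)f]$. So, given $\bv$, the $\Gamma_j$ are independent with variances $1+\lambda_j$, and are independent of all the $U_i$. Since $(1+\lambda_j)Z_j=\Gamma_j-\sqrt{\lambda_j}\,U_j$, we have the following for each $k\leq\infty$:
\begin{equation}
\label{eqn:posterior}
\begin{gathered}
\text{given $\bv$ and $(U_j)_{j\leq k}$, the variables $(Z_j)_{j\leq k}$ are}\\
\text{independent and normal, with variances $1/(1+\lambda_j)$.}
\end{gathered}
\end{equation}

The scores for the offset and the gain, with the level known and unknown, are the column vectors
\[
S(x,y)=\Bigl(\frac{w_x'(y)}{w_x(y)},\ 1+y\frac{w_x'(y)}{w_x(y)}\Bigr)^{\!\top},\qquad
s(y)=\Bigl(\frac{Q'(y)}{Q(y)},\ 1+y\frac{Q'(y)}{Q(y)}\Bigr)^{\!\top}.
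\]
They are smooth, $\bar S=0$ and $\E[S\mid Y]=s(Y)$. Define $J_1=\E\,SS^\top$ and $J_0=\E\,ss^\top$. Both are positive definite, and $\det J_1=(\Var X+2\sigma^2)/\sigma^4$. We have $S-s=\sigma^{-2}(x-\mu(y))(1,y)^\top$ and $K^*s=\sqrt{\beta(y)}\,(1,y)^\top$. Hence $J_1-J_0$ is positive definite, and
\begin{equation}
\label{eqn:J1}
(J_1)_{il}=\langle s_i,(I+KK^*)s_l\rangle .
\end{equation}

Let $\by^\uparrow$ and $T^\uparrow$ be the sorted versions of $\by$ and $T$. Let $\bxi$ list the stored levels in order of increasing $y_i$, so that $\xi_{R_i}=x_i$. The next lemma says which parts of the Gaussian limit a decoder can see. Part~(a) is the linearisation of Chernoff and Savage~\cite{CS}, in an easy case.

\begin{lemma}
\label{lem:linear}
Suppose that $\bv(\bx)$ converges in distribution.
\begin{itemize}
\item[(a)] If $g\in C_c^\infty(\bR)$, then $n^{-1/2}\sum_k\hat g(\xi_k,z_k)=G_n(\hat g-Kg)+o_P(1)$.
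\item[(b)] If $f$ is smooth and $\E[fS]=0$, then $G_n(f)$ changes by $o_P(1)$ when each $y_i$ is replaced by $\tilde y_i=\E Y+\sqrt{n\Var Y}\,T_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $F_n$ be the empirical distribution function of $\by$, and let $B_n=\sqrt n(F_n-F)$. By Donsker's theorem applied to each level, $B_n$ converges weakly in the supremum norm to a continuous process. The function $\hat g(x,F^{-1}(t))$ has bounded derivatives in $t$, and $R_i/(n+1)=F_n(y_i)+O(1/n)$. By Taylor's theorem, the statistic equals
\[
G_n(\hat g)+\frac1n\sum_i\frac{\partial_y\hat g(x_i,y_i)}{Q(y_i)}B_n(y_i)+o_P(1).
\]
By the asymptotic equicontinuity of $B_n$ and the law of large numbers, the second term is $\int\sum_x\pi_y(x)\partial_y\hat g(x,y)B_n(y)\,dy+o_P(1)$. Differentiating $\sum_x\pi_y(x)\hat g(x,y)=0$ shows that the inner sum is $-g\sqrt\beta$. So the integral is $-G_n(Kg)$.

(b) We have $\tilde y_i=y_i+\alpha+\alpha'y_i$, where $\alpha$ and $\alpha'$ are $O_P(n^{-1/2})$. The change in $G_n(f)$ is $\sqrt n\bigl(\alpha\,\E[\partial_yf]+\alpha'\,\E[Y\partial_yf]\bigr)+o_P(1)$. On integrating by parts, these two expectations are the entries of $-\E[fS]$.
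\end{proof}

We will often bound a divergence or a mutual information from below in the following way. We keep only finitely many of the statistics above, use data processing, and let $n\to\infty$ using lower semicontinuity. A second use of semicontinuity lets us replace the smooth functions by limits in $L^2(Q)$, such as $e_j$ and $g_j$. We call this \emph{passing to the limit}.

\subsection{The information lost}

Let $w_\bx$ be the distribution of $\by$ for a fixed word $\bx$. Write $w_\bx^T$ and $Q^T$ for the distributions of $T$ under $w_\bx$ and $Q^{\otimes n}$. Given $\by$, draw $\by'$ from $Q^{\otimes n}$ conditioned to have the same value of $T$ as $\by$. The chain rule gives
\begin{equation}
\label{eqn:loss}
L_T(\bx):=D(w_\bx\|Q^{\otimes n})-D(w_\bx^T\|Q^T)=D\bigl(\law(T,\by)\,\|\,\law(T,\by')\bigr)\geq0 .
\end{equation}
This quantity depends only on the composition of $\bx$. For any input distribution,
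\begin{equation}
\label{eqn:master}
I(\bx;T)=\E\sum_iD(w_{x_i}\|Q)-\E L_T(\bx)-D(\law(T)\|Q^T),
\end{equation}
and the first term is at most $nC$. We define $L_R$ in the same way, and~\eqref{eqn:loss} and~\eqref{eqn:master} hold with $R$ in place of $T$.

If the input distribution is invariant under permutations, then $R$ is uniform and independent of $(\bxi,\by^\uparrow)$. Given $R$, the words $\bx$ and $\bxi$ determine each other. So for such inputs
\begin{equation}
\label{eqn:chain}
I(\bx;\by)=I(\bx;R)+I(\bxi;\by^\uparrow),\qquad I(\bx;T)=I(\bx;R)+I(\bxi;T^\uparrow).
\end{equation}

Call a level $x$ \emph{useful} if $D(w_x\|Q)=C$. Define the cone
\[
\cV=\Bigl\{\bv\in\bR^A:\ \sum_xv_x=0,\ \ v_x\geq0\text{ if }P(x)=0,\ \ v_x=0\text{ if $x$ is not useful}\Bigr\}.
\]

\begin{lemma}
\label{lem:tight}
If $I(\bx;\by)\geq nC-O(1)$, then $\E\|\bv(\bx)\|^2$ is bounded, and every subsequential limit in distribution of $\bv(\bx)$ takes values in $\cV$.
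\end{lemma}

\begin{proof}
We have
\[
nC-I(\bx;\by)=\E\sum_i\bigl(C-D(w_{x_i}\|Q)\bigr)+D(\law(\by)\|Q^{\otimes n}),
\]
so both terms on the right are bounded. The first bound shows that the expected number of entries of $\bx$ that are not useful is $O(1)$, which gives the statement about $\cV$.

Fix a level $x$. By linear independence there is a bounded $e\in\cH$ with $\langle\ph_\bv,e\rangle=v_x$ whenever the entries of $\bv$ sum to zero. Under $Q^{\otimes n}$, Hoeffding's inequality gives $\E\exp(cG_n(e)^2)\leq2$. So the Donsker--Varadhan inequality shows that $\E\,G_n(e)^2$ is bounded under the actual distribution. Since $\E[G_n(e)\mid\bx]=v_x(\bx)$, the lemma follows.
\end{proof}

\section{Decoding from ranks}
\label{sec:rank}

Our aim in this section is the following result.

\begin{theorem}
\label{thm:rank}
For fixed $A$ and $\sigma>0$, we have $C_n^R=nC-\kappa_R+o(1)$, where
\[
\kappa_R=\tfrac12\log\Theta-\tfrac12\chi .
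\]
\end{theorem}

The kernel of $K^*K$ is a weighted Brownian bridge covariance, so the Fredholm expansion of $\Theta$ is explicit:
\[
\Theta=1+\sum_{k\geq1}\ \int\limits_{y_1<\cdots<y_k}\ \prod_{i=0}^k\bigl(F(y_{i+1})-F(y_i)\bigr)\prod_{i=1}^k\frac{\beta(y_i)}{Q(y_i)}\,dy_i ,
\]
where $y_0=-\infty$ and $y_{k+1}=\infty$.

\begin{lemma}
\label{lem:ranklower}
For any sequence of words with $\bv(\bx)\to\bv$,
\[
\liminf L_R(\bx)\geq\kappa_R+\tfrac12\|\ph_\bv\|^2 .
\]
\end{lemma}

\begin{proof}
As $\bx$ is fixed, the statistics in Lemma~\ref{lem:linear}(a) are functions of $R$. Under $Q^{\otimes n}$ the sorted vector is independent of $R$. So the statistics $G_n(e)$, evaluated at the vector $\by'$ of~\eqref{eqn:loss}, are independent of $R$ and are asymptotically centred normal with covariances $\langle e,e'\rangle$. Passing to the limit in~\eqref{eqn:loss} and using~\eqref{eqn:posterior}, for each finite $k$ we have
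\begin{align*}
\liminf L_R(\bx)&\geq D\bigl(\law((U_j)_{j\leq k},(Z_j)_{j\leq k})\,\big\|\,\law((U_j)_{j\leq k})\otimes\cN(0,I_k)\bigr)\\
&=\frac12\sum_{j\leq k}\bigl(\log(1+\lambda_j)+\E Z_j^2-1\bigr).
\end{align*}
By~\eqref{eqn:Ge} and Parseval's identity, $\sum_j(\E Z_j^2-1)=\|\ph_\bv\|^2-\chi$. Now let $k\to\infty$.
\end{proof}

Semicontinuity gives only lower bounds. To obtain an upper bound we find a second divergence whose sum with the first is known from Lemma~\ref{lem:order}, and bound that divergence from below.

\begin{lemma}
\label{lem:attain}
For each $\bv_0\in\cV$ there is a sequence of words, containing only useful levels, with $\bv(\bx)\to\bv_0$ and $L_R(\bx)\to\kappa_R+\frac12\|\ph_{\bv_0}\|^2$.
\end{lemma}

\begin{proof}
Let the entries of $\bx$ be independent with distribution $P_n=P+\bv_0/\sqrt n$. Then $\bv(\bx)$ converges to a normal vector $\bv$ with mean $\bv_0$ and covariance $\mathrm{diag}(P)-PP^\top$. Since $\sum_xP(x)\ph_x=0$, we have $\E\|\ph_\bv\|^2=\|\ph_{\bv_0}\|^2+\chi$.

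By~\eqref{eqn:concave}, $I(\bx;\by)=nC-nD(Q_{P_n}\|Q)=nC-\frac12\|\ph_{\bv_0}\|^2+o(1)$. By~\eqref{eqn:master}, $I(\bx;R)=nC-\E L_R(\bx)$. So~\eqref{eqn:chain} gives
\begin{equation}
\label{eqn:EL}
\E L_R(\bx)=\tfrac12\|\ph_{\bv_0}\|^2+I(\bxi;\by^\uparrow)+o(1).
\end{equation}
Let $\pi'$ and $z'_k$ be defined from $P_n$, and let $\omega=\bigotimes_k\pi'_{z'_k}$. Given $\by^\uparrow$, the $\xi_k$ are independent with distributions $\pi'_{y_{(k)}}$. By Lemma~\ref{lem:order},
\begin{equation}
\label{eqn:sum}
I(\bxi;\by^\uparrow)+D(\law(\bxi)\|\omega)=\sum_k\E\, D(\pi'_{y_{(k)}}\|\pi'_{z'_k})\to\frac12\sum_j\lambda_j .
\end{equation}

Consider the statistic $n^{-1/2}\sum_k\hat g(\xi_k,z_k)$ for $g\in C_c^\infty(\bR)$. Under $\law(\bxi)$ it converges to $G(\hat g-Kg)$, which for our $\bv$ is normal with variance $\|g\|^2+\|Kg\|^2$. Under $\omega$ it is a normalised sum of bounded independent variables. Its mean is then $O(1)$, because $P_n-P=O(n^{-1/2})$, and after centring it converges to $\cN(0,\|g\|^2)$. The divergence between two normal distributions does not increase when both are centred. So passing to the limit gives
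\[
\liminf D(\law(\bxi)\|\omega)\geq\sum_jD\bigl(\cN(0,1+\lambda_j)\|\cN(0,1)\bigr)=\frac12\sum_j\bigl(\lambda_j-\log(1+\lambda_j)\bigr).
\]
By~\eqref{eqn:sum}, $\limsup I(\bxi;\by^\uparrow)\leq\frac12\log\Theta$. Put $\ell(\bv)=\kappa_R+\frac12\|\ph_\bv\|^2$. Then~\eqref{eqn:EL} shows that $\limsup\E L_R(\bx)\leq\E\,\ell(\bv)$.

By Skorokhod's theorem we may suppose that $\bv(\bx)\to\bv$ almost surely. Lemma~\ref{lem:ranklower} and dominated convergence give $\E(\ell(\bv)-L_R(\bx))_+\to0$. Together with the bound on $\E L_R(\bx)$, this implies that $L_R(\bx)\to\ell(\bv)$ in $L^1$. Every neighbourhood of $\bv_0$ contains $\bv$ with positive probability. So for each $\epsilon>0$ and all large $n$, some word on the useful levels has $\|\bv(\bx)-\bv_0\|<\epsilon$ and $|L_R(\bx)-\ell(\bv_0)|<\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Take the words given by Lemma~\ref{lem:attain} with $\bv_0=0$, and permute their entries uniformly at random. By~\eqref{eqn:master}, $I(\bx;R)=nC-\kappa_R+o(1)$.

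It follows that optimal inputs satisfy the hypothesis of Lemma~\ref{lem:tight}. So every subsequence has a further subsequence along which $\bv(\bx)$ converges in distribution. Along it, Skorokhod's theorem, Fatou's lemma and Lemma~\ref{lem:ranklower} give $\liminf\E L_R(\bx)\geq\kappa_R$. The upper bound now follows from~\eqref{eqn:master}.
\end{proof}

\section{Capacity under gain and offset mismatch}
\label{sec:main}

Let $\Pi$ be the orthogonal projection of $\cH$ onto the orthogonal complement of $s_1$ and $s_2$. Let $\cE$ be the span of the functions $\Pi\ph_x$, and let $d=\dim\cE$, so $d\leq q-1$. Let $\eta$ be the centred normal vector in $\cE$ with
\[
\Var\langle\eta,e\rangle=\|e\|^2-\sum_xP(x)\langle\ph_x,e\rangle^2\qquad(e\in\cE).
\]
This variance equals $\E\Var(e(Y)\mid X)$, so it is positive when $e\neq0$. For a square-integrable random vector $\bv$ in $\cV$, independent of $\eta$, define
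\[
\Psi(\bv)=h(\Pi\ph_\bv+\eta)-\frac d2\log(2\pi\mathrm e)-\frac12\bigl(\E\|\ph_\bv\|^2-\chi\bigr).
\]
Up to a constant, this is the mutual information of a $d$-dimensional Gaussian channel minus a quadratic cost. Finally, define $q\times q$ matrices by $\Delta=\mathrm{diag}(P)$, $N_{xx'}=\langle\ph_x,\ph_{x'}\rangle$ and $N'_{xx'}=\langle\Pi\ph_x,\Pi\ph_{x'}\rangle$.

\begin{theorem}
\label{thm:main}
Fix $A$ and $\sigma>0$.
\begin{itemize}
\item[(i)] We have $C_n^T=nC-\kappa+o(1)$, where
\[
\kappa=\frac12\log\frac{\det J_1}{\det J_0}-\sup_\bv\Psi(\bv)
\]
and $0<\kappa\leq\kappa_R$.
\item[(ii)] Suppose that $P(x)>0$ for every useful level $x$, so that $\cV$ is a subspace. Then
\[
\sup_\bv\Psi(\bv)=\frac12\max_\Sigma\Bigl(\log\det\bigl(I+(\Sigma-\Delta)N'\bigr)-\tr\bigl((\Sigma-\Delta)N\bigr)\Bigr),
\]
where $\Sigma$ runs over the positive semidefinite matrices with range in $\cV$.
\item[(iii)] Suppose that $(a,b)$ is random and independent of $(\bx,\bnu)$, with a distribution that does not depend on $n$. Suppose that $(\log a,b)$ has a density with finite differential entropy, and that $a$, $\log a$ and $b$ have finite second moments. Then $\max I(\bx;\br)=nC-\kappa+o(1)$.
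\end{itemize}
\end{theorem}

The hypothesis of~(ii) holds when $q=2$. It also holds for any $A$ when $\sigma$ is small, since $P$ then approaches the uniform distribution. Part~(iii) shows that the restriction to decoders based on $T$ costs nothing in the limit.

We need two lemmas. The first is a Bernstein--von Mises theorem for the gain and offset.

\begin{lemma}
\label{lem:laplace}
Consider a sequence of words with $\bv(\bx)\to\bv$. Let $G_n'(s)$ be the statistic $G_n(s)$ evaluated at the vector $\by'$ of~\eqref{eqn:loss}. The conditional distribution of $G'_n(s)$ given $\by$ converges weakly to $\cN(0,J_0)$, in probability.
\end{lemma}

\begin{proof}
Write $\by'=a\by+b\bo$. Using polar coordinates in the hyperplane orthogonal to $\bo$, the conditional density of $(b,a)$ is proportional to $\exp(n\ell_n(b,a))$, where
\[
\ell_n(b,a)=\frac{n-2}n\log a+\frac1n\sum_i\log Q(ay_i+b).
\]
The second and third derivatives of $\log Q$ are bounded. So $\ell_n$ and its first two derivatives converge in probability, locally uniformly, to those of $\log a+\E\log Q(aY+b)$. Up to a constant, this limit is minus the divergence of $Q$ from the density $aQ(ay+b)$. It therefore has a unique maximum, at $(b,a)=(0,1)$, where its Hessian is $-J_0$.

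Since $\log Q(y)\leq c'-cy^2$, with probability tending to $1$ we have $\ell_n\leq\frac{n-2}n\log a+c'-c(a^2+b^2)$ everywhere. So the complement of a large compact subset of the half-plane $a>0$ has exponentially small conditional probability. Also $\sqrt n\,\nabla\ell_n(0,1)=G_n(s)+o(1)$, which is tight. Laplace's method now shows that the conditional distribution of $\theta=\sqrt n(b,a-1)^\top$ is within $o_P(1)$ of $\cN(J_0^{-1}G_n(s),J_0^{-1})$ in total variation. The expansion in the proof of Lemma~\ref{lem:linear}(b) gives $G'_n(s)=G_n(s)-J_0\theta+o_P(1)$, and the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:afflower}
For any sequence of words with $\bv(\bx)\to\bv$,
\[
\liminf L_T(\bx)\geq\frac12\log\frac{\det J_1}{\det J_0}+\frac12\|(I-\Pi)\ph_\bv\|^2-\frac12\sum_xP(x)\|(I-\Pi)\ph_x\|^2 .
\]
The right hand side is bounded below by a positive constant.
\end{lemma}

\begin{proof}
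Put $f=J_0^{-1}s-J_1^{-1}S$. Since $\E\,sS^\top=J_0$, we have $\E fS^\top=0$. By Lemma~\ref{lem:linear}(b), $G_n(f)$ is within $o_P(1)$ of a function of $T$. Passing to the limit in~\eqref{eqn:loss} and using Lemma~\ref{lem:laplace},
\begin{equation}
\label{eqn:affKL}
\liminf L_T(\bx)\geq D\bigl(\law(G(f),G(s))\,\big\|\,\law(G(f))\otimes\cN(0,J_0)\bigr).
\end{equation}
As $\bar S=0$, the vector $G(S)$ is $\cN(0,J_1)$ and is independent of $G(f)$. Moreover $G(s)=J_0G(f)+J_0J_1^{-1}G(S)$. So, given $G(f)$, the vector $G(s)$ is normal with covariance $J_0J_1^{-1}J_0$. The right hand side of~\eqref{eqn:affKL} is therefore
\[
\frac12\log\frac{\det J_1}{\det J_0}+\frac12\bigl(\E\,G(s)^\top J_0^{-1}G(s)-2\bigr).
\]
The entries of $J_0^{-1/2}s$ are an orthonormal basis for the kernel of $\Pi$, so~\eqref{eqn:Ge} gives the stated formula. The divergence in~\eqref{eqn:affKL} is at least $D(\cN(0,J_0J_1^{-1}J_0)\|\cN(0,J_0))$, which is positive because $J_1\neq J_0$.
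\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The lower bound in (i).} Any admissible $\bv$ is a limit in $L^2$ of random vectors with finitely many values in $\cV$. Since $h(\Pi\ph_\bv+\eta)=I(\bv;\Pi\ph_\bv+\eta)+h(\eta)$ is lower semicontinuous, it suffices to consider such vectors $\bv$.

To choose $\bx$, draw a value of $\bv$, take the corresponding word from Lemma~\ref{lem:attain}, and permute it uniformly at random. Then $\bv(\bx)\to\bv$, and by~\eqref{eqn:master} and~\eqref{eqn:chain},
\begin{equation}
\label{eqn:ach}
I(\bx;T)=nC-\tfrac12\log\Theta-\tfrac12\bigl(\E\|\ph_\bv\|^2-\chi\bigr)+I(\bxi;T^\uparrow)+o(1).
\end{equation}
Choose an orthonormal basis $f_1,f_2,\ldots$ of $\Pi\cH$ consisting of smooth functions, such that $f_1,\ldots,f_d$ span $\cE$. We have $\E[f_iS]=\E[f_is]=0$. So by Lemma~\ref{lem:linear}(b), each $G_n(f_i)$ is within $o_P(1)$ of a function of $T^\uparrow$. The vector $\bv(\bx)$ and the statistics of Lemma~\ref{lem:linear}(a) are functions of $\bxi$. Passing to the limit, for each $k\geq d$,
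\[
\liminf I(\bxi;T^\uparrow)\geq h\bigl((G(f_i))_{i\leq k}\bigr)-h\bigl((G(f_i))_{i\leq k}\bigm|\bv,U_1,U_2,\ldots\bigr).
\]
For $i>d$ the function $f_i$ is orthogonal to every $\ph_x$. So by~\eqref{eqn:Ge} the first entropy is $h(\Pi\ph_\bv+\eta)+\frac{k-d}2\log(2\pi\mathrm e)$. Put $\Omega=I+KK^*$. Since $G(f_i)=\sum_j\langle f_i,e_j\rangle Z_j$, statement~\eqref{eqn:posterior} shows that the second entropy is
\[
\frac k2\log(2\pi\mathrm e)+\frac12\log\det\bigl(\langle f_i,\Omega^{-1}f_l\rangle\bigr)_{i,l\leq k}.
\]
The operator $\Omega^{-1}-I$ has trace class. So as $k\to\infty$ this determinant tends to that of the compression of $\Omega^{-1}$ to $\Pi\cH$. By the Schur complement formula, the limit is the determinant of the compression of $\Omega$ to $\ker\Pi$, divided by $\det\Omega$. By~\eqref{eqn:J1}, it equals $\det J_1/(\Theta\det J_0)$. On substituting in~\eqref{eqn:ach}, the terms in $\Theta$ cancel and we obtain
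\[
\liminf\bigl(I(\bx;T)-nC\bigr)\geq\Psi(\bv)-\frac12\log\frac{\det J_1}{\det J_0}.
\]

\emph{The upper bound in (i).} By the lower bound, optimal inputs satisfy the hypothesis of Lemma~\ref{lem:tight}. So it is enough to work along a subsequence where $\bv(\bx)$ converges in distribution to a square-integrable $\bv$ in $\cV$. Lemma~\ref{lem:linear}(b) applies to $f_1,\ldots,f_d$ both for these inputs and under $Q^{\otimes n}$. Passing to the limit,
\begin{align*}
\liminf D(\law(T)\|Q^T)&\geq D\bigl(\law(\Pi\ph_\bv+\eta)\,\|\,\cN(0,I_d)\bigr)\\
&=\frac d2\log(2\pi\mathrm e)-h(\Pi\ph_\bv+\eta)\\
&\qquad+\frac12\E\|\Pi\ph_\bv\|^2-\frac12\sum_xP(x)\|\Pi\ph_x\|^2 .
\end{align*}
By Skorokhod's theorem and Fatou's lemma, $\liminf\E L_T(\bx)$ is at least the expectation of the bound in Lemma~\ref{lem:afflower}. Adding the two bounds and using~\eqref{eqn:master},
\begin{equation}
\label{eqn:converse}
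\liminf\bigl(nC-I(\bx;T)\bigr)\geq\frac12\log\frac{\det J_1}{\det J_0}-\Psi(\bv)\geq\kappa .
\end{equation}
This proves the expansion. The last statement of Lemma~\ref{lem:afflower} shows that $\kappa>0$, and $\kappa\leq\kappa_R$ because $R$ is a function of $T$.

\emph{Part (ii).} Let $\Sigma=\E\,\bv\bv^\top$. Then $\E\|\ph_\bv\|^2-\chi=\tr((\Sigma-\Delta)N)$. Let $B:\bR^A\to\cE$ be the map $\bv\mapsto\Pi\ph_\bv$, so that $B^*B=N'$. The second moment operator of $\Pi\ph_\bv+\eta$ is $I+B(\Sigma-\Delta)B^*$, whose determinant is $\det(I+(\Sigma-\Delta)N')$. For given second moments, entropy is maximised by a centred normal distribution. This is attained by taking $\bv$ to be $\cN(0,\Sigma)$, which is allowed because $\cV$ is a subspace. The maximum over $\Sigma$ exists since $N$ is positive definite on $\cV$.

\emph{Part (iii).} As $T$ is a function of $\br$, only the upper bound needs proof. The vector $\br$ is equivalent to the pair $(T,H)$, where
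\[
H=\bigl(\log(\sigma_\br/\sqrt n),\ \overline{\br}\bigr)=\bigl(\log a+\log(\sigma_\by/\sqrt n),\ a\overline{\by}+b\bigr).
\]
For fixed $\by$, the map $(\log a,b)\mapsto H$ is a bijection with Jacobian $1$. Hence
\[
I(\bx;\br)-I(\bx;T)=I(\bx;H\mid T)\leq I(\by;H)=h(H)-h(\log a,b).
\]
For optimal inputs, Lemma~\ref{lem:tight} shows that $\overline{\by}\to\E Y$ and $\sigma_\by^2/n\to\Var Y$ in probability. So $H$ converges in distribution to a vector with entropy $h(\log a,b)$. The second moments of $H$ are bounded; for the lower tail of $\sigma_\by$, note that $\sigma_\by^2/\sigma^2$ stochastically dominates a chi-squared variable with $n-1$ degrees of freedom. Up to a constant, $h(H)$ equals $\E\|H\|_1$ minus the divergence of $\law(H)$ from the standard Laplace distribution on $\bR^2$. The first of these terms converges, and the second is lower semicontinuous. So $\limsup h(H)\leq h(\log a,b)$, and (iii) follows from~(i).
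\end{proof}

\section{The size of an optimal code}
\label{sec:size}

We now consider codes on a single block. Let $M(n,\epsilon)$ be the largest size of a code in $A^n$ that can be decoded from $\by$ with average word error probability at most $\epsilon$. Define $M_T(n,\epsilon)$ and $M_R(n,\epsilon)$ similarly for decoders that see only $T$ or only $R$. Then $M_R\leq M_T\leq M$. Put $\iota(x,y)=\log(w_x(y)/Q(y))$ and $V=\Var\iota(X,Y)>0$, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}
\label{thm:size}
Fix $A$, $\sigma>0$ and $\epsilon\in(0,1)$. Each of $\log M_R(n,\epsilon)$, $\log M_T(n,\epsilon)$ and $\log M(n,\epsilon)$ equals
\[
nC+\sqrt{nV}\,\Phi^{-1}(\epsilon)+\tfrac12\log n+O(1).
\]
This is attained with the decoder that returns the codeword nearest to $(z_{R_1},\ldots,z_{R_n})$ in Euclidean distance.
\end{theorem}

The lower bound uses the random coding union bound of Polyanskiy, Poor and Verd\'u~\cite{PPV}. The upper bound adapts the argument of Tomamichel and Tan~\cite{TT} to real outputs. The new ingredient is the following lemma.

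\begin{lemma}
\label{lem:BE}
Let the entries of $\bx$ be independent with distribution $P$. The distribution of $\tilde\iota=\sum_i\iota(x_i,z_{R_i})$ is within $O(n^{-1/2})$ of $\cN(nC,nV)$ in Kolmogorov distance.
\end{lemma}

\begin{proof}
By the Berry--Esseen theorem, the statement holds for $\iota_0=\sum_i\iota(x_i,y_i)$. Given $\by^\uparrow$, both $\iota_0=\sum_k\iota(\xi_k,y_{(k)})$ and $\tilde\iota=\sum_k\iota(\xi_k,z_k)$ are sums of independent variables. Let their conditional means be $m_0$ and $\tilde m$, and their conditional standard deviations be $u_0$ and $\tilde u$. Then
\begin{align*}
m_0-\tilde m&=\sum_kD(\pi_{y_{(k)}}\|\pi_{z_k}),\\
(u_0-\tilde u)^2&\leq\Var(\iota_0-\tilde\iota\mid\by^\uparrow)=\sum_k(y_{(k)}-z_k)^2\beta(y_{(k)}).
\end{align*}
Both have bounded expectation, by Lemma~\ref{lem:order}.

We have $|\iota(x,y)|\leq c'(1+|y|)$ and $\sum_k|z_k|^3=O(n)$. Also $u_0^2$ is a sum of $n$ independent copies of $\Var(\iota(X,Y)\mid Y)$, which has positive mean. By the inequalities of Chebyshev and Markov, outside an event of probability $O(1/n)$ we have $u_0^2\geq cn$, $|u_0-\tilde u|\leq u_0/2$ and $\sum_i|y_i|^3\leq c'n$. When these hold, the Berry--Esseen theorem applies to both sums. It shows that their conditional distributions are within Kolmogorov distance
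\[
c'n^{-1/2}\bigl(1+|m_0-\tilde m|+|u_0-\tilde u|\bigr)
\]
of each other. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Choose $M$ words independently from $P^{\otimes n}$. The decoder in the theorem maximises $\sum_i\iota(x_i,z_{R_i})$, and we count ties as errors. Let $\bx'$ be a word that was not sent. Since $\pi_z(x)=P(x)e^{\iota(x,z)}$, for every $t$ we have
\[
\Pr\Bigl(\sum_i\iota(x'_i,z_{R_i})\geq t\Bigm|\bx,\by\Bigr)=\E\bigl[e^{-Z}1_{\{Z\geq t\}}\bigr],
\]
where $Z=\sum_k\iota(X_k,z_k)$ and the $X_k$ are independent with distributions $\pi_{z_k}$. The variance of $Z$ is at least $cn$, and the third absolute moments of its terms sum to $O(n)$. By the Berry--Esseen theorem, $Z$ lies in any given unit interval with probability $O(n^{-1/2})$. So the displayed probability is at most $c'e^{-t}/\sqrt n$.

Put $t_0=\log(c'M/\sqrt n)$, and let $\zeta$ be an independent exponential variable of mean $1$. By the union bound and Lemma~\ref{lem:BE}, the expected error probability is at most
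\[
\E\min\{1,e^{t_0-\tilde\iota}\}=\Pr(\tilde\iota\leq t_0+\zeta)\leq\Phi\Bigl(\frac{t_0-nC}{\sqrt{nV}}\Bigr)+O(n^{-1/2}).
\]
This is at most $\epsilon$ for some $t_0=nC+\sqrt{nV}\Phi^{-1}(\epsilon)-O(1)$. A repeated word is always counted as an error. So deleting all such words leaves at least $(1-\epsilon)M$ words and does not increase the average error probability. This proves the lower bound on $M_R$.

For the upper bound on $M$, take a maximal $n^{-1/2}$-separated set of distributions $p'$ on $A$. Let $\widetilde Q$ be the mixture of the densities $Q_{p'}^{\otimes n}$ with weights proportional to $\exp(-\sqrt n\|p'-P\|)$; the sum of these numbers is $O(1)$. Let $\bx$ have empirical distribution $p$, put $\rho=\sqrt n\|p-P\|$, and choose $p'$ within $n^{-1/2}$ of $p$. Then
\[
\log\frac{w_\bx(\by)}{\widetilde Q(\by)}\leq\sum_i\log\frac{w_{x_i}(y_i)}{Q_{p'}(y_i)}+\rho+O(1).
\]
For all distributions $p_1$ and $p_2$ we have $|Q_{p_1}(y)/Q_{p_2}(y)-1|\leq c'\|p_1-p_2\|e^{c'|y|}$. So the sum on the right has standard deviation $\sqrt{nV}+O(1+\rho)$. By~\eqref{eqn:concave}, its mean is
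\[
nI(p)+nD(Q_p\|Q_{p'})\leq nC-c\rho^2+O(1).
\]
Put $t_1=nC+\sqrt{nV}\Phi^{-1}(\epsilon)+c_1$. Use Chebyshev's inequality when $\rho\geq n^{1/3}$, and the Berry--Esseen theorem otherwise. The term $c\rho^2$ absorbs the terms that are linear in $\rho$. So if $c_1$ is a large enough constant, then for all large $n$ and every word $\bx$,
\[
\Pr\bigl(w_\bx(\by)>e^{t_1}\widetilde Q(\by)\bigr)\leq1-\epsilon-n^{-1/2}.
\]
Decoding regions are disjoint. So a code of size $M$ is decoded correctly with average probability at most $1-\epsilon-n^{-1/2}+e^{t_1}/M$. Hence $M(n,\epsilon)\leq\sqrt n\,e^{t_1}$, as required.
\end{proof}

\section{Comments}
\label{sec:comments}

\subsection{Binary cells} Let $A=\{0,1\}$, so that $P$ is uniform. Put $\gamma=1/(4\sigma^2)$, let $\Lambda$ be $\cN(\gamma,\gamma)$, and define
\[
m=\E\sech^2\Lambda,\qquad m'=\E[\Lambda^2\sech^2\Lambda].
\]
Rescale the levels to $\pm1$. Then $\ph_{\pm1}(y)=\pm\tanh(\gamma y)$, and
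\begin{gather*}
J_1=\mathrm{diag}(\gamma,\,2+\gamma),\qquad J_0=\mathrm{diag}(\gamma-\gamma^2m,\,2+\gamma-m'),\\
\|\ph_1\|^2=1-m,\qquad\|\Pi\ph_1\|^2=\frac{1-m-\gamma m}{1-\gamma m}.
\end{gather*}
Theorem~\ref{thm:main}(ii) asks us to maximise $\log(1+(u-1)\|\Pi\ph_1\|^2)-(u-1)\|\ph_1\|^2$ over $u\geq0$. Here $u$ is the limiting variance of the weight of a word, relative to its value for independent bits. Writing $\varrho=\|\ph_1\|^2/\|\Pi\ph_1\|^2$, we find that
\[
\kappa=\begin{cases}
\dfrac12\log\dfrac{2+\gamma}{m(2+\gamma-m')}-\dfrac{1-m}2&\text{if }(1-m)^2\leq\gamma m,\\[3ex]
\dfrac12\log\dfrac{2+\gamma}{(1-\gamma m)(2+\gamma-m')}-\dfrac{\varrho-1-\log\varrho}2&\text{otherwise.}
\end{cases}
\]
The first case holds when the noise is large. There the optimum is $u=0$, so words of constant weight are asymptotically optimal. The second case holds when the noise is small. There $0<u<1$, and~\eqref{eqn:converse} shows that constant weight is strictly worse than allowing the weight to vary. Independent bits are never asymptotically optimal.

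\subsection{What happens as the noise vanishes?} In the binary formula, $\kappa\to0$ as $\sigma\to0$. This agrees with the vanishing redundancy of the noiseless codes in~\cite{WIB}.

Ranks behave differently. For every input, $I(\bx;R)$ is at most the largest divergence of any $w_\bx^R$ from the uniform distribution, and a uniformly permuted word attains this bound. So a single composition is optimal for every $n$. If $n$ is fixed and $\sigma\to0$, then $C_n^R$ tends to the logarithm of the largest multinomial coefficient, which is $n\log q-\frac{q-1}2\log n+O(1)$. Theorem~\ref{thm:rank} shows that any fixed amount of noise replaces this logarithmic loss by a bounded one. In particular, that theorem is not uniform in $\sigma$.

\subsection{Future work} Our proofs give no rate of convergence in Theorems~\ref{thm:rank} and~\ref{thm:main}, and explicit bounds would be needed to apply them to short blocks. Theorem~\ref{thm:size} shows that $M_T(n,\epsilon)/M(n,\epsilon)$ is bounded away from zero, but we have not determined whether this ratio converges. The codes in that theorem are random, and it would be good to match them with codes that can be decoded efficiently.

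\end{document}
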